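# From Testing to Searching: Minimax Sample Complexity for Unknown Anomalies in Hierarchical Data Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*—One of $M=2^L$ processes is anomalous and must be located by probing the nodes of a binary tree. The normal laws are known. The anomalous law at each level is known only to lie in a class, which may be any dominated class that is testable against the normal law. False declarations must have probability at most $\delta\le1/8$, even if the classes are misspecified. We express the minimax expected number of probes through the sample sizes of ordinary tests. When the laws at different levels are unrelated, it is, up to universal constants, $\sum_d\min_{k\ge d}2^{k-d}\nu_k$ plus the cost of one confirmation test, where $\nu_k$ is the goodness-of-fit sample size at depth $k$. When all levels share a normal law and a class, and the anomalous law changes fewer than $s$ times at unknown depths, the sum is replaced by the cost of $s$ two-sample tests of level $M^{-1/s}$. Both lower bounds come from a formula for blocks of levels that share a law. This formula is tight up to constants if the longest block is at most exponential in the shortest. In general it is tight up to a factor $O(\log^*L)$, which cannot be removed.**

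***Index Terms*—Anomaly search, goodness-of-fit testing, minimax sample complexity, direct-sum theorem.**

## I. Introduction

Aggregated measurements let a monitor examine many data streams at once. Gafni, Cohen and Zhao [1] studied how to use them when the law of the anomaly is unknown. They viewed the task as goodness-of-fit testing on a tree. For anomalies at a fixed Kolmogorov-Smirnov (KS) distance from the normal law at every level, they obtained the optimal order in the number of streams and in the accuracy.

This leaves the underlying question open: how much harder is searching than testing? The lower bound used in [1] applies to a searcher who knows the anomaly, so it does not reflect the size of the anomaly class. It also does not say which levels should be skipped, or whether what is learned at one level can be reused at the next. We answer these questions for a single target, known normal laws and arbitrary dominated, testable classes.

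- If the laws at different levels are unrelated, each level costs one goodness-of-fit test or one scan of a deeper level, whichever is cheaper. These costs add (Corollary 1).
- If one normal law and one anomalous law hold at all levels, the entire search costs one two-sample test of level $1/M$. If the anomalous law has $s$ runs, it costs $s$ tests of level $M^{-1/s}$. The searcher need not know $s$ or where the runs end (Theorem 2).

These statements hold up to universal constants and one final confirmation test. For smooth densities, the second makes the nonparametric part of the cost proportional to $\sqrt{s\log M}$, whereas testing afresh at each node pays $\log M$.

The main difficulty is the lower bound. A search may interleave all levels, abandon unpromising nodes early, and infer an ancestor from weak evidence far below it. We show that it must nevertheless pay for many separate tests.

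Random walks on noisy trees go back to Feige et al. [2]. For anomaly search they have been analyzed with known laws [3], sample means [4] and parametric alternatives [5]. Related work treats group testing with unknown discrete noise [6], known size-dependent noise [7], and the skipping of layers in a known model [8]. To our knowledge, no earlier result characterizes the cost of tree search for general anomaly classes.

Our proofs borrow several ideas. Learning a score and testing with it is the approach of [9], [10], and betting on labels is in the spirit of [11]. Gerber and Polyanskiy [12] found the trade-off between training and test samples for several specific classes. The use of a backward and a forward martingale in Lemma 2 follows Aden-Ali et al. [13]. Lemma 4 adapts the idea of Ben-David and Blais [14] that one prior can be hard at every ratio of evidence to cost.

## II. System Model and Problem Formulation

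The $M=2^L$ processes are the leaves of a complete binary tree, and one leaf $\theta$ is the target. Nodes on the path to $\theta$ are *anomalous*, and the others are *normal*. We index levels by their depth $1,\dots,L$. The root contains the target under every hypothesis and is not probed.

The depths are divided into $s$ consecutive *blocks* of lengths $b_1,\dots,b_s$. Put $e_j=b_1+\dots+b_j$ and $e_0=0$. A probe in block $j$ returns an independent observation. Its law is a known $f_j$ at a normal node and an unknown $g_j\in\mathcal G_j$ at an anomalous node. The model of [1] has $b_j=1$ for all $j$, with $\mathcal G_j$ defined by KS separation.

A strategy probes adaptively, stops at a time $\tau$, and declares a leaf. It is *$\delta$-reliable* if it declares a wrong leaf with probability at most $\delta$ for every $\theta$ and all laws $g_1,\dots,g_s$, whether or not they lie in the classes. Outside the classes it need not stop. Define

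$$N^*(\delta)=\inf_{\delta\text{-reliable}}\ \sup_{\theta,\ g_j\in\mathcal G_j}\mathbb E[\tau].$$

We compare $N^*$ with two fixed-sample problems for a law $f$ and a class $\mathcal G$. Tests may be randomized.

*Goodness of fit.* Let $\nu(\alpha)$ be the least sample size of a test that rejects with probability at most $\alpha$ under $f$ and at least $3/4$ under each $g\in\mathcal G$.

*Two samples.* A *labeled example* $(Y,Z)$ consists of a fair sign $Y$ and an observation $Z$, drawn from $g$ if $Y=1$ and from $f$ otherwise. A test with rejection probability $T(y,z)$ on $n$ examples has *level* $\alpha$ if

$$a(z):=2^{-n}\sum_{y\in\{\pm1\}^n}T(y,z)\le\alpha\quad\text{for every }z.\tag{1}$$

This is the usual guarantee of a randomization test. For an integer $r\ge1$, let $n(r)$ be the least sample size that allows level $2^{-r}$ and power $3/4$ for each $g\in\mathcal G$. Set $n(0)=0$.

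A subscript $j$ refers to $(f_j,\mathcal G_j)$. We assume that each class is nonempty and *testable*, meaning $\nu_j(1/4)<\infty$. A class is *dominated* if its members have densities with respect to one $\sigma$-finite measure. The symbols $\lesssim$ and $\asymp$ hide universal constants.

The complexity of the tree is $\Phi=\sum_{j=1}^sC_j$, where $C_s=n_s(b_s)$ and

$$m_j=\min_{k>j}2^{e_{k-1}-e_j}n_k(1),\qquad 0\le j<s,\tag{2}$$

$$C_j=\min_{0\le r\le b_j}\left\{n_j(r)+(2^{b_j-r}-1)m_j\right\},\qquad 1\le j<s.\tag{3}$$

Roughly, $C_j$ is the cost of descending $r$ levels of block $j$ and then scanning the cheapest deeper block.

Finally, let $\omega$ be the least number of groups into which the blocks can be divided so that $b_k\le2^{b_i}$ whenever $i$ and $k$ are in the same group. Then $\omega=1$ if $\max_jb_j\le2^{\min_jb_j}$. Grouping lengths by the intervals $[1,2],(2,4],(4,16],\dots$ shows that $\omega\le1+\log^*L$ always, where $\log^*$ is the iterated logarithm.

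## III. The Scan-and-Descend Search (SDS) Algorithm

Each test below uses fresh observations and the smallest sample size that gives its stated guarantees.

**The monitor:** A *check* is a goodness-of-fit test on a node with both error probabilities at most $0.01$. A *monitor* repeats checks and *fails* as soon as its normal verdicts outnumber its anomalous ones.

**The scan:** Given $K$ nodes of the same depth, run their monitors in turn, one check at a time. Return the last survivor. Give up after $20K$ checks.

**The descent:** The inputs are a node $v$, its pair $(f,\mathcal G)$, and an integer $r\ge1$. Take a two-sample test $T$ of level $2^{-1200r}$ and power $0.99$, with sample size $n$. Put

$$W(y,z)=\frac12+\frac{T(y,z)}{2a(z)},$$

with $W=1$ where $a(z)=0$. Let $W_i$ be the average of $W$ over $y_{i+1},\dots,y_n$. Then $W_0=1$, $W_n=W$, and

$$W_i/W_{i-1}=1+y_iu_i,\tag{4}$$

where $u_i\in(-1,1)$ depends only on $z$ and $y_1,\dots,y_{i-1}$.

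Generate $2n$ labeled examples, probing $v$ for positive labels and simulating $f$ for negative ones. For $n<N\le2n$, define $\varphi_N(x)$ as follows. Put $x$ in position $i$, fill the other $n-1$ positions with distinct examples among the first $N-1$, and average $u_i$ over all $i$ and all such fillings. Let $\varphi$ be the average of the $n$ functions $\varphi_N$.

A *quick check* probes a node $\lceil24000n/r\rceil$ times. It calls the node anomalous if the sample mean of $\varphi$ exceeds $\mathbb E_f\varphi+\eta$, where $\eta=r/n+\mathbb E_f\varphi^2/24$.

Now walk for $10r$ steps from $v$, within its subtree and at most $r$ levels below it. At each step, quick-check the current node. If it is called normal, move to its parent, or stay if it is $v$. Otherwise quick-check its children within the range, and move to one that is called anomalous, if there is one. Return the final position.

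**The route:** Begin by scanning the first level of a block that attains $m_0$. On reaching the first level of block $j$, let $\rho_j$ be the larger of $1$ and a minimizer in (3), with $\rho_s=b_s$. Descend $\rho_j-1$ levels if $\rho_j>1$. If $j<s$, then scan the descendants in the first level of a block that attains $m_j$, and continue from there. This defines stages $1,\dots,I$, the last of which ends at depth $L$.

**The search phase:** Keep a stack, with the root in position $0$. Every other entry has its own monitor. An entry in position $i$ is active only while it is on top. Its probes then alternate between its monitor, if it has one, and a sequence of *attempts*.

The entry's $a$th attempt runs stage $i+1$ from it. If this returns a node of the intended depth, that node undergoes a goodness-of-fit test of level $2^{-a-3}$ and power $3/4$, and is pushed if found anomalous. An entry is popped when its monitor fails. The phase ends when a leaf is pushed, or after $\kappa_0\Phi$ probes, where $\kappa_0$ is a universal constant.

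**The confirmation phase:** After the $a$th search phase, test its leaf, if there is one, with level $\delta2^{-a}$ and power $0.9$. Declare the leaf if it is found anomalous. Otherwise start a new search phase.

## IV. Performance Analysis

**Theorem 1:** Let $0<\delta\le1/8$. SDS is $\delta$-reliable and has $\mathbb E[\tau]\lesssim\Phi+\nu_s(\delta)$ whenever $g_j\in\mathcal G_j$ for all $j$. If the classes are dominated, then

$$\frac{\Phi}{\omega}+\nu_s(\delta)\ \lesssim\ N^*(\delta)\ \lesssim\ \Phi+\nu_s(\delta).\tag{5}$$

The lower bound $\Phi/\omega$ also holds for strategies that only have error probability at most $1/8$ within the classes, with both error and cost averaged over a uniform target.

Section V shows that $\omega$ cannot be removed. For blocks of length one we have $\omega=1$, and Lemma 1(b) below gives the following.

**Corollary 1:** If all blocks have length one, the classes are dominated and $0<\delta\le1/8$, then

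$$N^*(\delta)\asymp\sum_{d=1}^L\ \min_{k\ge d}2^{k-d}\nu_k(1/4)+\nu_L(\delta).\tag{6}$$

When all levels share a class, the blocks need not be known.

**Theorem 2:** Let all levels have the same normal law $f$ and the same dominated, testable class $\mathcal G$. Suppose that the anomalous laws at depths $1,\dots,L$ lie in $\mathcal G$ and form at most $s\le L$ constant runs, with unknown endpoints. For $0<\delta\le1/8$, the minimax expected cost of a $\delta$-reliable search is within universal constants of

$$F(s)=s\,n(\lceil L/s\rceil)+\nu(\delta).\tag{7}$$

One strategy attains this order for all $s$ simultaneously.

We prove the upper bound of Theorem 1 in Steps 1–3 and the lower bound in Steps 4–6.

### Step 1: Elementary properties of tests

**Lemma 1:**

(a) For $\alpha\le1/2$ and an integer $k\ge1$, a test of either kind with level $\alpha$ and power $3/4$ yields one with level $\alpha^k$ and power $0.99$, using $O(k)$ times as many samples.

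(b) $\nu(2^{-r})\le n(r)$ and $n(1)\asymp\nu(1/4)$.

(c) $n_{\mathcal G'\cup\mathcal G''}(r)\lesssim n_{\mathcal G'}(r)+n_{\mathcal G''}(r)$.

(d) A dominated, testable class has a finite subclass with the same value of $n(r)$.

*Proof:* (a) Repeat the test $k'$ times, and reject if at least $5k'/8$ repetitions reject. The level is at most $\exp(-k'\mathrm{kl}(5/8\|\alpha))$, where the binary divergence satisfies $\mathrm{kl}(5/8\|\alpha)\gtrsim\ln(1/\alpha)$. The miss probability is at most $e^{-k'/32}$.

(b) Simulating the labels and the negative examples proves the first inequality. With (a), it gives $\nu(1/4)\lesssim n(1)$. For the converse, Chebyshev's inequality gives

$$\mathbb P(\text{some label occurs fewer than }h\text{ times in }40h\text{ examples})\le0.03.\tag{8}$$

Let $h\lesssim\nu(1/4)$ be the size of a check. Apply the check to the first $h$ examples of each label, and accept if there are too few. Reject if only the positive sample is called anomalous. Then $T(y,z)+T(-y,z)\le1$, so the level is $1/2$. The power is at least $0.95$.

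(c) Take a test of level $2^{-r-1}$ for each subclass, and reject if either does.

(d) Choose a measure that dominates $f$ and $\mathcal G$. For a fixed sample size, the tests satisfying (1) almost everywhere form a weak-* compact subset of $L^\infty$, on which each power is continuous. If every finite subclass admits a test of that size, the finite intersection property gives one for $\mathcal G$. Set it to zero on the exceptional null set. ∎

### Step 2: The reliability of scans and descents

A monitor's tally is a biased random walk. At an anomalous node it ever fails with probability at most $1/99$. At a normal node it fails after at most two checks on average.

Consider a scan of $K$ nodes in block $j$, one of them anomalous. With probability at least $3/4$, the normal monitors use at most $8K$ checks in total. The scan therefore succeeds with probability at least $1/2$, and it uses $O(Kn_j(1))$ probes.

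In a descent, $n\lesssim n(r)$ by Lemma 1(a). Also $n\ge r$, because (1) implies $T\le2^{n-1200r}$. Hence a descent always uses $O(n(r))$ probes.

**Lemma 2:** Let $J(\varphi)=\mathbb E[Y\varphi(Z)-\varphi(Z)^2/12]$ for a fresh labeled example. If $v$ has law $g\in\mathcal G$, then $J(\varphi)\ge r/n$ with probability at least $0.94$.

*Proof:* Let $U_N$ be the average of $\ln W$ over ordered $n$-tuples of distinct examples among the first $N$. We always have $W\ge1/2$, and $W\ge2^{1200r-2}$ when $T\ge1/2$. Each tuple has $T<1/2$ with probability at most $0.02$. By Markov's inequality, with probability at least $0.96$ the fraction of such tuples, averaged over $N$, is at most $1/2$. In that case

$$\frac1n\sum_{N=n+1}^{2n}U_N\ge\frac{(1200r-3)\ln2}{2}\ge400r.\tag{9}$$

Put $x_N=Y_N\varphi_N(Z_N)$. Let $\mathcal H_N$ be the $\sigma$-field of events invariant under permutations of the first $N$ examples. These fields decrease with $N$, and $x_N$ is $\mathcal H_{N-1}$-measurable. Conditioning on $\mathcal H_N$ averages over those permutations. The function $x-x^2/4$ is concave and dominates $\ln(1+x)$ on $(-1,1]$. Jensen's inequality and (4) therefore give

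$$\mathbb E[x_N-x_N^2/4\mid\mathcal H_N]\ge U_N/n.\tag{10}$$

Let $\xi_N=x_N-x_N^2/6$. We have $|\xi_N|\le7|x_N|/6$, and $e^t\le1+t+t^2$ for $|t|\le1$. So under any conditioning,

$$\mathbb E\,e^{\pm\xi_N/20}\le\exp\left(\tfrac1{20}\mathbb E[\pm\xi_N+x_N^2/12]\right).$$

Iterate the minus version backward along $\mathcal H_N$, and the plus version forward along the natural filtration. By Markov's inequality, each of the following fails with probability at most $e^{-5}$:

$$\sum_N\xi_N\ge\sum_N\mathbb E[x_N-x_N^2/4\mid\mathcal H_N]-100,\qquad\sum_NJ(\varphi_N)\ge\sum_N\xi_N-100.$$

With (9) and (10), they give $\sum_NJ(\varphi_N)\ge200r$. Concavity of $J$ completes the proof. ∎

**Lemma 3:** Let $w$ be an anomalous node between $0$ and $r$ levels below $v$. Suppose that all nodes on the path from $v$ to $w$ have the same law $g\in\mathcal G$, and that all normal nodes in the range of the walk have law $f$. With probability at least $0.93$, the descent returns an anomalous node at or below $w$.

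*Proof:* Suppose that $J(\varphi)\ge r/n$, and put $\gamma=\mathbb E_g\varphi-\mathbb E_f\varphi$. Then

$$\gamma/2\ge r/n+(\mathbb E_f\varphi^2+\mathbb E_g\varphi^2)/24.$$

It follows that $r/n\le\eta\le\gamma/2$, $\mathbb E_f\varphi^2\le24\eta$ and $\mathbb E_g\varphi^2\le12\gamma$. By Chebyshev's inequality, a quick check errs with probability at most $10^{-3}$ under both $f$ and $g$.

Let $D$ be the tree distance from the walk to the set of anomalous nodes at or below $w$. With probability at least $0.997$, a step decreases a positive $D$ or keeps $D=0$. Verdicts at anomalous nodes strictly below $w$ do not affect this. A step never increases $D$ by more than one. Thus the next value $D'$ satisfies

$$\mathbb E[2^{D'}-1\mid\text{past}]\le0.51(2^D-1)+0.003.$$

After $10r$ steps, $\mathbb P(D>0)\le0.51^{10r}2^r+0.003/0.49<0.01$. ∎

### Step 3: The sample complexity of SDS

Give stage $i$ the nominal cost $c_i=Kn_j(1)$ if it scans $K$ nodes of block $j$, and $c_i=n_j(r)$ if it descends $r$ levels there. From (2) and (3), $m_j\le2C_{j+1}$. The first scan thus has nominal cost $2m_0\le4C_1$. A descent in block $j$ has nominal cost at most $C_j$, and the scan that leaves block $j$ has at most $2(C_j+m_j)$. Hence $\sum_ic_i\lesssim\Phi$.

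Consider a search phase without its cap. Draw each monitor's observations in advance, and call an entry *permanent* if its monitor would never fail. Each anomalous entry is permanent with probability at least $98/99$, and a permanent entry is never replaced. So position $i$ receives at most $99/98$ anomalous entries on average.

Each entry pushes at most $\sum_a2^{-a-3}=1/8$ normal entries on average. By induction on $i$, position $i$ receives fewer than $1/6$ normal entries on average. In particular, the phase returns a wrong leaf with probability at most $1/6$.

Charge each probe to the entry on top. By the alternation rule, a normal entry in position $i$ is charged at most twice its monitor's probes, plus one. This is $O(c_i)$ on average.

For an anomalous entry in position $i<I$, the $a$th attempt costs $O(ac_{i+1})$. If completed, it produces a permanent anomalous entry or the target with probability at least $\frac12\cdot\frac34\cdot\frac{98}{99}>\frac13$. After that, the entry is never on top again. Its $a$th attempt therefore starts with probability at most $(2/3)^{a-1}$, and its expected charge is $O(c_{i+1})$.

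The uncapped phase thus has expected cost $O(\Phi)$. For a suitable $\kappa_0$, the capped phase returns the target with probability at least $2/3$. Round $a$ of search and confirmation costs $O(\Phi+a\nu_s(\delta))$ and declares the target with probability at least $0.6$. Summing over rounds gives the cost bound.

A wrong leaf has law $f_s$ whatever the anomalous laws are. The probability of ever confirming one is therefore at most $\sum_a\delta2^{-a}=\delta$.

### Step 4: A prior that is hard in two senses

Hardness for fixed-sample tests is not enough for the lower bound. If a prior gives even a small weight to easy anomalies, the searcher can look for a deeper block in which one occurs. We also need evidence to accumulate slowly under every stopping rule.

For a prior $\pi$ on a finite class, put

$$\Lambda_t=\sum_g\pi(g)\prod_{i\le t}\frac{dg}{df}(Z_i),$$

where $dg/df$ is the density of the absolutely continuous part of $g$.

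**Lemma 4:** There is a universal $\kappa>0$ with the following property. For every finite testable class and every $r\ge1$, some prior $\pi$ satisfies both:

(P1) Every two-sample test of level $2^{-r}$ with at most $\kappa n(r)$ examples has $\pi$-average power at most $3/4$.

(P2) Every bounded, possibly randomized, stopping time $\sigma$ satisfies

$$1-\mathbb E_f\sqrt{\Lambda_\sigma}\le\lambda\,\mathbb E_f\sigma,\qquad\lambda=\frac{r}{\kappa n(r)}.$$

*Proof:* Consider two convex sets in $\mathbb R^{\mathcal G}$. The first consists of the vectors $A_g=\mathbb E_gT-3/4$, for tests $T$ as in (P1). The second consists of the vectors

$$B_g=2-\mathbb E_g[1/w]-\mathbb E_f[w]-2\lambda\mathbb E_f\sigma.$$

Here $w$ is a function of the stopped sample and the randomization, bounded above and away from zero.

Suppose that the convex hull of the two sets misses the open positive orthant. Separation gives a prior under which every $A$ and every $B$ has nonpositive average. The first fact is (P1). For (P2), take $w=\sqrt{\Lambda_\sigma}$ clipped to $[1/Q,Q]$, with $w=Q$ on the singular part. As $Q\to\infty$, both $\mathbb E_f[w]$ and $\sum_g\pi(g)\mathbb E_g[1/w]$ tend to $\mathbb E_f\sqrt{\Lambda_\sigma}$.

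Otherwise there are vectors $A$ and $B$ such that $\mathcal G'=\{g:A_g>0\}$ and $\mathcal G''=\{g:B_g>0\}$ cover $\mathcal G$. Clearly $n_{\mathcal G'}(r)\le\kappa n(r)$.

Suppose that $\mathcal G''$ is nonempty, and put $\mu=\mathbb E_f\sigma$. Then $\lambda\mu<1$. Also $\mu>0$, since otherwise no sample is taken and $w+1/w\ge2$ forces $B_g\le0$. For $g\in\mathcal G''$, the inequality of arithmetic and geometric means gives

$$\mathbb E_f[w]\,\mathbb E_g[1/w]\le(1-\lambda\mu)^2\le e^{-2\lambda\mu}.$$

Run $k=\lceil2/(\lambda\mu)\rceil\le3/(\lambda\mu)$ independent copies of $(\sigma,w)$. Reject $f$ if they request more than $24/\lambda$ samples in total, or if $\prod_iw_i\ge8(\mathbb E_fw)^k$. By Markov's inequality, the level is at most $1/4$ and the miss probability on $\mathcal G''$ is at most $8e^{-4}<1/4$.

Lemma 1(a) and (b) now give $n_{\mathcal G''}(r)\lesssim r/\lambda=\kappa n(r)$. By Lemma 1(c), $n(r)\lesssim\kappa n(r)$. This is false for small enough $\kappa$. ∎

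### Step 5: The evidence available in a subtree

**Lemma 5:** Let $x$ be a node of depth $e_j$, with $j<s$. Under $\mathbb P$, let the target be uniform below $x$, and let the laws $g_k$, $k>j$, be drawn independently from priors satisfying (P2) with constants $\lambda_k$. Under $\mathbb P_0$, let all strict descendants of $x$ be normal. For any randomized procedure that makes at most $q$ probes, all at these descendants, the two laws of its transcript are within total variation distance $5\sqrt{q\mu_j}$, where

$$\mu_j=\max_{k>j}2^{-(e_{k-1}-e_j)}\lambda_k.$$

*Proof:* First fix the target $\theta$. Let $N_k$ count the probes on its path in block $k$, and put $\varepsilon=\sum_k\lambda_k\mathbb E_0N_k$. Let $X_k(t)$ be the square root of the mixture likelihood ratio of the observations from those probes up to time $t$. Then $X=\prod_kX_k$ is the square root of the likelihood ratio of the transcript.

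Interrupt the procedure as soon as $X>2$ or some $X_k<1/2$. Let $\zeta$ be the time at which it is interrupted or ends.

Under $\mathbb P_0$, the path observations in block $k$ can be read from one i.i.d. sequence, with everything else serving as independent randomization. The number read by time $\zeta$ is then a bounded randomized stopping time. By (P2),

$$\sum_k\bigl(1-\mathbb E_0X_k(\zeta)\bigr)\le\varepsilon.$$

Each $X_k$ is a $\mathbb P_0$-supermartingale, and a probe changes at most one of them. Before $\zeta$ we have $X/X_k\le4$. The conditional expected decrease of $X$ is therefore at most four times that of the factor that changes. Summing over time gives $1-\mathbb E_0X(\zeta)\le4\varepsilon$. Since $\mathbb E_0X(\zeta)$ is the Hellinger affinity of the stopped transcripts, their total variation distance is at most $\sqrt{8\varepsilon}$.

If $\mathbb E_0V^2\le1$, then $\mathbb E_0(1-V)^2\le2(1-\mathbb E_0V)$. Hence

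$$\mathbb P_0(\text{interruption})\le\mathbb E_0(1-X(\zeta))^2+4\sum_k\mathbb E_0(1-X_k(\zeta))^2\le16\varepsilon.$$

The full transcripts are thus within distance $\min\{1,\sqrt{8\varepsilon}+16\varepsilon\}\le7\sqrt\varepsilon$.

Now average over $\theta$. The law $\mathbb P_0$ does not depend on $\theta$, and a node of block $k$ is on its path with probability at most $2^{-(e_{k-1}+1-e_j)}$. So the average of $\varepsilon$ is at most $q\mu_j/2$. Convexity of total variation and Jensen's inequality finish the proof. ∎

### Step 6: The lower bound

By Lemma 1(d), we may pass to finite subclasses that preserve all values $n_j(r)$ with $r\le b_j$.

*Choice of blocks.* Call $k$ a *record* if $2^kC_k\ge2^jC_j$ for all $j<k$. Comparing each block with the last record at or before it shows that the records carry at least half of $\Phi$.

In each of the $\omega$ groups, color the blocks alternately with two colors of its own. Let $\mathcal J$ be the set of records of one color, chosen so that

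$$\sum_{j\in\mathcal J}C_j\ge\frac{\Phi}{4\omega}.\tag{11}$$

If $j<k$ belong to $\mathcal J$, a block $i$ of their group lies between them. Then $e_{k-1}-e_j\ge b_i+k-j-2$, $b_k\le2^{b_i}$ and $C_j\le2^{k-j}C_k$. Together these give

$$2^{-(e_{k-1}-e_j)}\,\frac{b_k}{C_k}\le\frac4{C_j}.\tag{12}$$

*Choice of priors.* Let $r_j\in\{1,\dots,b_j\}$ be the least integer with $n_j(r_j)\ge C_j/2$, and put $K_j=2^{b_j-r_j}$. For $j<s$, taking $r=r_j-1$ in (3) gives

$$C_j\le4K_jm_j.\tag{13}$$

Draw $\theta$ uniformly. Draw the laws $g_k$ independently from the priors of Lemma 4, using $r=r_k$ for $k\in\mathcal J$ and $r=1$ otherwise. Then $\lambda_k\lesssim b_k/C_k$ in the first case and $\lambda_k\lesssim1/n_k(1)$ in the second. By (12) and (13),

$$\mu_j\lesssim K_j/C_j\qquad(j\in\mathcal J,\ j<s).\tag{14}$$

*Charging the probes.* Take a strategy with finite expected cost and error probability at most $1/8$ under this prior. For a block $j$, let $u$ and $x^*$ be the anomalous nodes of depths $e_{j-1}$ and $e_j$. Call the $2^{b_j}$ nodes of depth $e_j$ below $u$ the *candidates*.

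Let $\tau_j$ count the probes in block $j$ together with the probes strictly below candidates other than $x^*$. A probe is counted for its own block and for at most one other, namely the block in which its path leaves the target's. Hence $\sum_j\tau_j\le2\tau$. By (11), it suffices to show that $\mathbb E\tau_j\gtrsim C_j$ for each $j\in\mathcal J$.

Fix $j\in\mathcal J$, and put $q=\lfloor\kappa_1C_j/K_j\rfloor$. By (14), we can choose the universal constant $\kappa_1\le\kappa/80$ so that $5\sqrt{q\mu_j}\le0.02$ when $j<s$. Suppose for contradiction that $\mathbb E\tau_j<0.02\kappa_1C_j$.

Say that a candidate is *opened* when the strategy requests a $(q+1)$th probe strictly below it, or declares a leaf of its subtree. Put $h=\lfloor\kappa_1C_j\rfloor$. Cut the run off when it requests an $(h+1)$th probe in block $j$. Let $E$ be the event that $x^*$ is among the first $K_j$ candidates opened in this run.

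With probability at least $1-1/8-0.02$, the full run declares the target and has $\tau_j<\kappa_1C_j$. In that case it is not cut off, it opens $x^*$, and it opens at most $\tau_j/(q+1)<K_j$ other candidates. So $\mathbb P(E)\ge0.855$.

The event $E$ is decided by the time $x^*$ is opened, so it depends on at most $q$ observations strictly below $x^*$. Condition on $x^*,g_1,\dots,g_j$, and treat all other observations as randomization. By Lemma 5, $E$ still has probability at least $0.835$ if every node in the blocks after $j$ is made normal. For $j=s$ there is nothing to change.

*Extracting a test.* Given $40h$ labeled examples from $(f_j,g_j)$, accept if either label occurs fewer than $h$ times. Otherwise draw $x^*$ and $g_1,\dots,g_{j-1}$ from their priors, and simulate the run with all later blocks normal. Answer each probe in block $j$ with a uniformly chosen unused example, taking a positive one on the path to $x^*$ and a negative one elsewhere. Reject if $E$ occurs. By (8), the average power is at least $0.805$.

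To verify (1), fix the observations $z$, let the labels be fair signs, and condition on the number of positive labels. By symmetry, each answer is a uniformly chosen unused coordinate of $z$, whichever label was requested. Given $u$, the simulated run is therefore independent of $x^*$. The rejection probability is at most $K_j/2^{b_j}=2^{-r_j}$.

This test uses $40h\le80\kappa_1n_j(r_j)\le\kappa n_j(r_j)$ examples, which contradicts (P1). Thus $\mathbb E\tau\gtrsim\Phi/\omega$.

*The confirmation term.* Take a $\delta$-reliable strategy with worst-case expected cost $N$ on the original classes. Fix $\theta$ and laws $g_j\in\mathcal G_j$ for $j<s$. Answer the probes on the path in block $s$ with samples from an unknown law, and simulate all others. Reject if $\theta$ is declared within $8N$ probes.

The power on $\mathcal G_s$ is at least $3/4$. If the unknown law is $f_s$, the observations have the same law as when the target is the sibling of $\theta$. Reliability then bounds the rejection probability by $\delta$. Hence $\nu_s(\delta)\le8N$, and Theorem 1 follows. □

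### Proof of Theorem 2

For the lower bound, take $s$ blocks of length $\lfloor L/s\rfloor$ or $\lceil L/s\rceil$. Then $\omega=1$ and $m_j=n(1)$. In (3), either $r\ge b_j/2$ or the second term is at least $b_jn(1)/2$. In both cases Lemma 1(a) gives $C_j\gtrsim n(\lceil L/s\rceil)$, and the same holds for $C_s$. Now apply Theorem 1.

For the upper bound, first let $s$ be known, and put $b=\lceil L/s\rceil$. Start a stack at the root, which is always accepted as anomalous. Repeat the following step $6s$ times, and then return the top entry.

1. Check the top node. If it is called normal, pop it.
2. Otherwise, if it is a leaf, push another copy of it.
3. Otherwise check both children, and choose one that is called anomalous, or the left one by default. Run a descent from it with $r=b$, and push the result.

This uses $O(s\,n(b))$ probes.

For the analysis, cut the runs into at most $2s$ pieces of length at most $b$. A node *completes* a piece if it is at least as deep as the piece's last level. Call an anomalous entry *useful* if it completes more pieces than its predecessor or repeats the target leaf. The *score* is the number of useful entries minus the number of normal entries.

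A step lowers the score by at most one. It makes at most three checks, so by Lemma 3 it raises the score by one with conditional probability at least $0.9$. By Markov's inequality, with probability at least $2/3$ fewer than $1.8s$ steps fail to raise it. The final score then exceeds $2s$. Some entry must repeat the target leaf, so the top entry is the target.

If $s$ is unknown, use in round $a\ge1$ the largest $s'\le L$ with $F(s')\le2^aF(1)$. Follow it with the confirmation phase, which makes the strategy $\delta$-reliable. Round $a$ costs $O(2^aF(1))$. Once $2^aF(1)\ge F(s)$, each round succeeds with probability at least $0.6$. The expected cost is therefore $O(F(s)+F(1))$, and $F(1)\lesssim F(s)$ by Lemma 1(a). □

## V. Examples

We use a standard consequence of the Cauchy-Schwarz inequality. If a test has level $\alpha$ and power $3/4$ against an absolutely continuous alternative with likelihood ratio $\Lambda$, then

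$$9/16\le\alpha\,\mathbb E_0\Lambda^2.\tag{15}$$

**KS separation:** Let the laws at different levels be unrelated. Let the normal distribution functions be continuous, and let the KS separation at depth $k$ be at least a known $\Delta_k\le1/4$. The Dvoretzky-Kiefer-Wolfowitz inequality, used as in [1], gives $\nu_k(\alpha)\lesssim\Delta_k^{-2}\ln(1/\alpha)$ for $\alpha\le1/2$. By (15), the single law with density ratio $1\pm2\Delta_k$ on the two sides of a median already needs this many samples. Applying the lower bound of Theorem 1 to these singletons gives

$$N^*(\delta)\asymp\sum_{d=1}^L\min_{k\ge d}\frac{2^{k-d}}{\Delta_k^2}+\frac{\ln(1/\delta)}{\Delta_L^2}.$$

For equal separations, as in [1], this is of order $\Delta^{-2}\ln(M/\delta)$.

**Smooth densities:** Let $f$ be uniform on $[0,1]^p$. Let $\mathcal G$ consist of the densities in a $\beta$-Hölder ball of radius greater than one that are at total variation distance at least $\Delta$ from $f$. Here $\Delta$ is small, and constants may depend on $p$, $\beta$ and the radius. We claim that

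$$n(r)\asymp\nu(2^{-r})\asymp\sqrt r\,\Delta^{-2-p/(2\beta)}+r\Delta^{-2}.\tag{16}$$

By [10, Table 1], this many samples suffice to decide whether two laws in the ball are equal or $\Delta$-separated, with both errors at most $2^{-r}/20$. Apply that test to labeled examples, using (8). The ball contains $(f+g)/2$, so $\mathbb Ea(Z)\le2^{-r}/20$. Setting the test to zero where $a(z)>2^{-r}$ enforces (1) and loses at most $1/20$ of the power.

For the converse, use Ingster's prior [15]. It adds to $f$ a sum of $k\asymp\Delta^{-p/\beta}$ disjoint mean-zero bumps with independent signs, each of squared $L^2$ norm $O(\Delta^2/k)$. With $n$ samples, the mixture has $\ln\mathbb E_0\Lambda^2\lesssim n^2\Delta^4/k$, and each single member has $\ln\mathbb E_0\Lambda^2\lesssim n\Delta^2$. Now (15) and Lemma 1(b) give (16).

By Theorem 2, the minimax cost with at most $s$ runs is of order

$$\frac{\sqrt{s\ln M}+\sqrt{\ln(1/\delta)}}{\Delta^{2+p/(2\beta)}}+\frac{\ln(M/\delta)}{\Delta^2}.$$

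**Blocks of very different lengths:** The last example shows that the factor $\omega$ in (5) is needed.

**Proposition 1:** For every $s\ge2$, there is a model with $s$ blocks and finite classes in which $N^*(1/8)\lesssim\Phi/s$ and $s\gtrsim\log^*L$.

*Proof:* Put $b_k=2s\,2^{e_{k-1}}$. For $k\ge2$ we have $e_k\le2^{2^{e_{k-1}}}$, so $\log^*L\lesssim s$. Let $R=sL$ and $p_k=b_k/R$.

An observation consists of a bit and a vector in $\mathbb F_2^L$. Under the normal law, the bit is zero and the vector is uniform. The class $\mathcal G_k$ contains laws of two types:

- Type I: the bit is zero, and the vector is uniform on some linear hyperplane.
- Type II: the bit is Bernoulli$(p_k)$, and the vector is independent and uniform.

For the type I subclass, $n(r)\lesssim L+r$. Indeed, the positive examples in the first half of the sample span the hyperplane with high probability. Reject if the second half has at least $r$ examples outside their span, all of them negative. For type II, $n(r)\lesssim r/p_k$: reject if at least $r$ examples have bit one, all of them positive.

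Conversely, the uniform mixture of hyperplanes has $\mathbb E_0\Lambda^2\le1+2^n/(2^L-1)$. By (15) and Lemma 1(b), $n_k(1)\gtrsim L$. A type II labeled example has second moment at most $1+2p_k$ relative to the same observation with an independent label. By (15), $n_k(r)\gtrsim r/p_k$.

In (3), the first term is thus at least of order $R$ if $r\ge b_k/2$. Otherwise the second is at least of order $(2^s-1)L\ge R$. Also $C_s\gtrsim R$. Hence $\Phi\gtrsim sR$.

Now probe each node in the first level of each block $k$ a total of $\lceil3/p_k\rceil$ times. This costs $O(R)$. Take the deepest node that showed a bit one, or the root if none did. With probability at least $0.95$, all later blocks have type I.

Run the search phase of SDS below that node, restricting its own block to type II and all later blocks to type I. This costs $O(R+sL)=O(R)$ and succeeds with constant probability. Confirming the leaf against the full class, and repeating as in SDS, gives $N^*(1/8)\lesssim R$. ∎

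## VI. Conclusion

For known normal laws and dominated, testable anomaly classes, the minimax cost of reliable hierarchical search can be computed from the sample sizes of ordinary tests. The answer is tight up to universal constants when the levels are unrelated, and when they share a class and the law changes at unknown depths. For arbitrary blocks it is tight up to an iterated logarithm, and that gap can occur.

The bounds count observations only, and the general descent may require exponential computation. Unknown normal laws and multiple targets are not covered.
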